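# The operating envelope of assumption-free label certificates for spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral clustering recovers a stochastic block model exactly once the signal-to-noise ratio $s$ is much larger than $\log n$. We determine how much of this accuracy can be certified from the graph itself, when the population spectral partition must be covered for every matrix of edge probabilities. Let $d$ and $\rho d$ be the largest and smallest nonzero eigenvalues of the block model, so that $s=d\rho^2$, and let $m$ be the least integer with $d\rho^m\le1$. The smallest attainable Hamming radius is $ns^{-m}$. This holds up to constants for fixed $m$, away from the jumps of $m$, and up to a factor $1+o(1)$ in the exponent when $m\to\infty$. A polynomial-time certificate with finite-sample coverage attains this radius, and no procedure improves on it. In particular, for fixed $\rho$, certifying every label requires degree $\exp\{(1+o(1))\sqrt{\log n\,\log(1/\rho)}\}$. In dense graphs the threshold is $\rho\asymp n^{-1/3}$, whereas recovery needs only $\rho\gg\sqrt{\log n/n}$.

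*Key words:* spectral clustering; honest confidence sets; exact recovery; stochastic block model; phase transition.

**AMS Subject Classifications:** 62G15; 62H30; 05C80; 60B20.

## 1. Introduction

Suppose that a network is divided into $K$ groups by spectral clustering. The report is to state how many vertices could have been labelled differently had the same algorithm been run on the matrix of edge probabilities. Only independence of the edges is assumed. How small can the stated number be, and when can it be zero?

Gokavarapu et al. (2026) formulate this certification problem and propagate a Grassmann confidence ball to a Hamming ball. Their clustering certificate requires population separation and cluster-size envelopes to be declared in advance. In a balanced block model its radius has order $n\log n/s$, so it never certifies all the labels. Their simulations show exact recovery at sizes where no certificate is available. This leaves open whether the discrepancy comes from their inequalities or from the problem.

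We show that a large part of it comes from the problem, and we find its size. The paper gives:

1. a Hamming ball computed from the graph alone, with finite-sample coverage for every probability matrix (Theorem 5);
2. its radius in $K$-block models, with a matching lower bound for all confidence sets (Theorem 6); and
3. the thresholds for certifying every label (Corollary 7).

The obstruction is a small bias that travels. Noise inflates the $i$th entry of an eigenvector with eigenvalue $\lambda$ by a factor of about $1+v_i/\lambda^2$, where $v_i$ is the total variance of row $i$. One graph does not reveal which of its rows were random, so this bias, of relative size $1/s$, cannot be identified. At a single vertex it is harmless. However, the eigenvector equation passes it to the neighbours, and a coherent bias is multiplied by $1/\rho$ at each step. After about $m$ steps it exceeds the signal.

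### 1.1. Relation to existing inferential approaches

Three lines of work are close to ours. First, entrywise eigenvector theory proves exact recovery at logarithmic degree (Abbe et al., 2020) and extends to kernels of infinite rank (Tang and Cape, 2025). Xie and Zhang (2024) study second-order eigenvector bias in low-rank models. These results impose conditions on the unknown matrix. We borrow the Neumann-series and walk-counting methods of Erdős et al. (2013) and Eldridge et al. (2018).

Second, Kleijn and van Waaij (2021) construct finite-sample confidence sets for labels within a two-block model. Their sets shrink to one point at logarithmic degree. Our lower bound shows that this is impossible for the spectral partition when coverage is also required outside the model.

Third, Airoldi et al. (2011) and Auerbach et al. (2026) allow general independent edges, but their targets are mean connectivities between groups. Our lower bounds use the mixture principle behind the impossibility results of Bahadur and Savage (1956) and Barber (2020). The new ingredient is a pair of adaptive mixtures that move individual rows of the population embedding.

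**Table 1: Guarantees for a partition computed from one network.**

| Approach | Valid for | Output |
|---|---|---|
| Entrywise perturbation | Structured probability matrices | Exact recovery |
| Posterior-based sets | Block models | Confidence set for labels |
| Grassmann propagation | Declared population envelopes | Radius of order $n\log n/s$ |
| This paper | Every probability matrix | Optimal radius $ns^{-m}$ |

## 2. Model, geometry and a moment bound

### 2.1. Sampling model and target

Let $\mathcal P_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$. Under $\mathbb P_P$, the adjacency matrix $A$ has independent entries $A_{ik}\sim\operatorname{Bernoulli}(P_{ik})$, $i<k$.

Fix $K\ge2$ and $0<\alpha<1/2$. For symmetric $M$, let $U=U(M)\in\mathbb R^{n\times K}$ contain eigenvectors for the eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_K(M)$, scaled so that $U^\top U=nI$. Let $\Gamma(M)$ be an optimal $K$-means labelling of the rows $U_i$. Ties are resolved by any fixed rule. Labellings that differ by a permutation of the labels are identified, and $d_H$ is Hamming distance minimised over such permutations.

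A possibly randomised set $\mathcal C(A)$ of labellings is *honest* if
$$
\mathbb P_P\{\Gamma(P)\in\mathcal C(A)\}\ge1-\alpha\qquad\text{for every }P\in\mathcal P_n. \tag{2.1}
$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|x|_r=(n^{-1}\sum_i|x_i|^r)^{1/r}$. A labelling $h$ with $K$ nonempty classes has class sizes $n_b$ and indicator vectors $\mathbf 1_b$. Let $\Pi$ be the projector that averages within classes, and put $Q=I-\Pi$ and $\nu=(n/\min_bn_b)^{1/2}$. Then $|\Pi x|_r\le|x|_r$ and $\|\Pi x\|_\infty\le\nu|\Pi x|_2$.

### 2.2. Benchmark block models

Coverage never uses a model, but the size of a confidence set is evaluated at block models. Let $g$ be a labelling and $(p_{ab})$ a positive definite $K\times K$ matrix. Both may depend on $n$. For a fixed $\eta>0$ we assume
$$
\min_an_a\ge\eta n,\qquad \eta p\le p_{ab}\le p\le1-\eta. \tag{2.2}
$$
Expected degrees may differ between blocks. Let $B_{ik}=p_{g(i)g(k)}$, and let $P_0$ be $B$ with its diagonal set to zero. Define
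$$
d=\lambda_1(B),\quad \lambda=\lambda_K(B),\quad \rho=\frac\lambda d,\quad s=\frac{\lambda^2}d,\quad m=\min\{j\in\mathbb N:d\rho^j\le1\}. \tag{2.3}
$$
If $\lambda>1$, the top $K$ eigenvectors of $P_0$ span the block-constant vectors, so $\Gamma(P_0)=g$.

We have $\eta np\le d\le np$. The Perron vector $\phi$ of $B$, scaled so that $|\phi|_2=1$, has entries in $[\eta,1/\eta]$. Hence $B-\eta^3d\,\phi\phi^\top/n$ is entrywise nonnegative and has the positive eigenvector $\phi$. It follows that
$$
\lambda_2(B)\le\rho_0d,\qquad \rho_0:=1-\eta^3. \tag{2.4}
$$
In particular, $m=O(\log d)$.

Throughout, "w.h.p." means with probability tending to one, and constants may depend on $K,\eta,\alpha$. Put $W=A-B$. Theorem 5.2 of Lei and Rinaldo (2015) gives $\|A-P_0\|\le C\sqrt{np}$ w.h.p. whenever $np\ge\log n$. Thus
$$
\|W\|=O(\sqrt d)\quad\text{w.h.p. if }d\ge\log n. \tag{2.5}
$$

### 2.3. Two preliminary lemmas

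The first lemma is a variant of the centre-matching argument of Lei and Rinaldo (2015).

**Lemma 1 ($K$-means geometry):** Fix $h$. Suppose that $M$ and $\tilde B=\Pi\tilde B\Pi$ are symmetric, $\|M-\tilde B\|\le\omega$, and
$$
\mu_0:=\lambda_K(\tilde B)-\omega\ge8\nu\sqrt K\,\omega>0 .
$$
Put $\epsilon=\omega/\mu_0$ and $U=U(M)$. Let $\mathbf c_a$ be the mean of the rows of $U$ in class $a$.

(a) We have $\lambda_K(M)\ge\mu_0$, $\|QU\|\le\epsilon\sqrt n$ and $\|\mathbf c_a\|\le\nu$. For $a\ne b$, $3/2\le\|\mathbf c_a-\mathbf c_b\|\le\sqrt2\,\nu$.

(b) The clusters of $\Gamma(M)$ can be numbered so that their centres satisfy $\|\hat{\mathbf c}_a-\mathbf c_a\|\le2\nu\sqrt K\epsilon$. Call $i$ *moved* if its cluster is then not $h(i)$. Every moved vertex has $\|U_i-\mathbf c_{h(i)}\|\ge1/2$.

**Proof:** Weyl's inequality gives the eigenvalue bound. Since $Q\tilde B=0$, we have $\|QM\|\le\omega$, and the eigenvector equation gives $\|QU\|\le\epsilon\sqrt n$. Put $Y=\Pi U$. Then $(1-\epsilon^2)nI\preceq Y^\top Y\preceq nI$, and therefore $(1-\epsilon^2)n\Pi\preceq YY^\top\preceq n\Pi$. Evaluate these forms at coordinate vectors and their differences. Since $4\le n/n_a+n/n_b\le2\nu^2$, this proves (a).

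The matrix $Y$ is feasible for $K$-means. The fitted matrix is therefore within $2\|U-Y\|_F\le2\epsilon\sqrt{Kn}$ of $Y$ in Frobenius norm. So class $a$ contains a vertex whose fitted centre is within $2\nu\sqrt K\epsilon\le1/4$ of $\mathbf c_a$. These $K$ centres are distinct. A row at distance less than $1/2$ from $\mathbf c_a$ is strictly closer to $\hat{\mathbf c}_a$ than to any other centre. $\square$

**Lemma 2 (Walk moments):** Let $X$ be symmetric, with a deterministic diagonal and all entries in $[-1,1]$. Suppose that its entries above the diagonal are independent and centred, with variances at most $p\le1$. If $y$ is deterministic, $\|y\|_\infty\le1$, $r$ is even and $kr\le np$, then
$$
\mathbb E\,(X^ky)_i^r\le(4kr\,np)^{kr/2}.
$$

**Proof:** Expand over $r$-tuples of walks from $i$, which have $L=kr$ steps in total. A tuple contributes only if each of its non-loop edges is used at least twice. It then visits $\ell\le L/2$ vertices other than $i$, and contributes at most $p^\ell$ in absolute value. There are at most $\binom L\ell n^\ell L^{L-\ell}$ such tuples. As $L\le np$, the sum is at most $2^L(Lnp)^{L/2}$. $\square$

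## 3. Finite-sample label certificates

### 3.1. A certificate for a prespecified labelling

Fix $h$ and put $\kappa=(K+1)/\alpha$. Define the positive $K\times K$ matrix
$$
\bar T_{ab}=\Bigl(\kappa+\max_{h(i)=a}\sqrt{(A\mathbf 1_b)_i}\Bigr)^2 .
$$
Let $\bar d$ be its Perron eigenvalue, and let $\chi$ be the ratio of the largest to the smallest entry of its right Perron vector. Set
$$
D=\chi\bar d,\qquad \omega=\|A-\Pi A\Pi\|+2K\kappa,\qquad \mu_0=\lambda_K(\Pi A\Pi)-\omega .
$$
For even $r$ and for $j\ge3$, let
$$
\begin{aligned}
\zeta_1&=\max_b|QA\mathbf 1_b|_r+\kappa r\sqrt{2D},\\
\zeta_2&=\max_b|(QA)^2\mathbf 1_b|_r+\kappa r\{\sqrt{2D}\,(\zeta_1+\omega)+4D\},\\
\beta_{j,r}&=\frac{\zeta_1}{\mu_0}+\frac{\chi\zeta_2}{\mu_0^2}\sum_{k=0}^{j-3}\Bigl(\frac{\bar d+\chi\nu\omega}{\mu_0}\Bigr)^k .
\end{aligned}
$$
If $\mu_0\ge8\nu\sqrt K\omega$, define
$$
H(A,h)=\Bigl\lfloor nK\min_{j,r\le n}\bigl\{(4K\nu\beta_{j,r})^r+16K(\omega/\mu_0)^{2j}\bigr\}\Bigr\rfloor. \tag{3.1}
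$$
Otherwise put $H(A,h)=n$.

**Lemma 3 (Observable envelopes):** For every $P\in\mathcal P_n$, the following hold together with probability at least $1-\alpha^2$:

(i) $(P\mathbf 1_b)_i\le\bar T_{h(i)b}$ for all $i,b$;

(ii) $\|P-\Pi A\Pi\|\le\omega$, and hence $\|QP\|\le\omega$;

(iii) $|QP\mathbf 1_b|_r\le\zeta_1$ and $|(QP)^2\mathbf 1_b|_r\le\zeta_2$ for all $b$ and all even $r$.

**Proof:** Each population norm is attained by a deterministic linear functional, to which we apply Chebyshev's inequality. Let $\Xi=A-P$ and $D_0=\max\{1,\max_i(P\mathbf 1)_i\}$. For deterministic $x,y$,
$$
\mathbb E(x^\top\Xi y)^2\le2\sum_{i,k}P_{ik}(1-P_{ik})x_i^2y_k^2\le\|x\|^2\min\bigl\{\tfrac12\|y\|^2,\ 2D_0\|y\|_\infty^2\bigr\}. \tag{3.2}
$$

For (i), let $i$ attain $t=\max_{h(i)=a}(P\mathbf 1_b)_i$. Except with probability $\kappa^{-2}$ we have $(A\mathbf 1_b)_i\ge t-\kappa\sqrt t$, which implies $t\le\bar T_{ab}$. Note that (i) implies $D_0\le D$.

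For (ii), let $x$ be a unit eigenvector of $P-\Pi P\Pi$ for an eigenvalue of largest modulus. Then
$$
\|P-\Pi A\Pi\|\le\|A-\Pi A\Pi\|+|x^\top\Xi x|+2\|\Pi\Xi\Pi\|_F .
$$
By (3.2), the sum of the last two terms has $L^2$ norm at most $(1+2K)/\sqrt2\le2K$. So (ii) fails with probability at most $\kappa^{-2}$.

For (iii), put $y=\mathbf 1_b$ and fix $k\in\{1,2\}$. By duality, there is a deterministic $\psi$ with $\psi^\top(QP)^ky=|(QP)^ky|_r$ and $\psi^\top z\le|z|_r$ for all $z$. The vector $x=Q\psi$ has $\|x\|\le\|\psi\|_{r/(r-1)}\le n^{-1/r}$. Thus $|(QP)^ky|_r\le|(QA)^ky|_r+|V_k|$, where
$$
V_1=x^\top\Xi y,\qquad V_2=x^\top\Xi QPy+(QPx)^\top\Xi y+x^\top\Xi Q\Xi y .
$$
By (3.2), $\|V_1\|_{L^2}\le\sqrt{2D_0}$. Since $\|z\|_\infty\le n^{1/r}|z|_r$, the first two terms of $V_2$ have total $L^2$ norm at most $\sqrt{2D_0}\,(|QPy|_r+\|QP\|)$.

Write the third term as $\sum_{e,f}q_{ef}\Xi_e\Xi_f$. Here $e,f$ range over vertex pairs, $E_e$ is the adjacency matrix of the single edge $e$, and $q_{ef}=x^\top E_eQE_fy$. Let $v_e=\operatorname{Var}\Xi_e$. For $e=\{i,i'\}$, the vector $E_eQE_ey$ is supported on $e$, and its entries are bounded by one because $|Q_{ii'}|+Q_{ii}\le1$. The mean of the third term is therefore at most $2D_0$ in absolute value. Also $q_{ee}^2\le2(x_i^2+x_{i'}^2)$. With $\Xi'$ an independent copy of $\Xi$, the variance is at most
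$$
\sum_ev_eq_{ee}^2+2\,\mathbb E(x^\top\Xi Q\Xi'y)^2\le2D_0+4D_0\,\mathbb E\|\Xi x\|^2\le6D_0^2 .
$$
So the third term has $L^2$ norm at most $4D_0$.

Each event $|V_k|>\kappa r\|V_k\|_{L^2}$ has probability at most $(\kappa r)^{-2}$. Outside these events, (i) and (ii) imply (iii). The total failure probability is at most
$$
\kappa^{-2}\Bigl(K^2+1+2K\sum_{r\text{ even}}r^{-2}\Bigr)\le\alpha^2.\qquad\square
$$

**Proposition 4 (Fixed-centre Hamming ball):** For every $P\in\mathcal P_n$ and every fixed $h$,
$$
\mathbb P_P\{d_H(\Gamma(P),h)>H(A,h)\}\le\alpha^2 .
$$

**Proof:** Work on the event of Lemma 3, and suppose that $\mu_0\ge8\nu\sqrt K\omega$. By (i), the symmetric nonnegative matrix $P^k$ has row sums at most $\chi\bar d^k$. This number also bounds its operator norm for $|\cdot|_r$.

Put $z_k=(QP)^{k+2}\mathbf 1_b$. Then $z_{k+1}=Pz_k-\Pi PQz_k$ and $|\Pi PQz_k|_r\le\nu\omega|z_k|_r$. Consequently
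$$
|z_k|_r\le\chi\bar d^k\zeta_2+\chi\nu\omega\sum_{l<k}\bar d^{\,k-1-l}|z_l|_r ,
$$
and induction gives $|z_k|_r\le\chi\zeta_2(\bar d+\chi\nu\omega)^k$.

Let $u$ be a column of $U(P)$, with eigenvalue $\mu\ge\mu_0$. Write $y=\Pi u=\sum_by_b\mathbf 1_b$, so that $\sum_b|y_b|\le\nu\sqrt K$. Iterating $u=y+QPu/\mu$ gives
$$
u-y=\sum_{k=1}^{j-1}(QP/\mu)^ky+(QP/\mu)^ju. \tag{3.3}
$$
The sum has $|\cdot|_r$ norm at most $\nu\sqrt K\beta_{j,r}$. The remainder has $|\cdot|_2$ norm at most $(\omega/\mu_0)^j$.

Apply Lemma 1 with $M=P$ and $\tilde B=\Pi A\Pi$. At a moved vertex, one of these two parts has modulus at least $1/(4\sqrt K)$ for one of the $K$ columns. Markov's inequality bounds the number of such vertices by (3.1). $\square$

### 3.2. A fully observable certificate

The centre must now be chosen from the data. Assign each vertex pair to one of two halves by a fair coin, thereby splitting the edges into graphs $A^{(1)}$ and $A^{(2)}$. For each half, link two vertices when their rows of $U(A^{(l)})$ are at distance less than one, and take connected components.

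If the two halves give the same partition $\hat g$, and it has $K$ classes, report
$$
\hat{\mathcal C}=\{h:d_H(h,\hat g)\le\hat H\},\qquad\hat H=H(A,\hat g). \tag{3.4}
$$
Otherwise report all labellings and set $\hat H=n$. This takes polynomial time in real arithmetic. No $K$-means problem has to be solved.

**Theorem 5 (Single-graph label certificate):** The set $\hat{\mathcal C}$ is honest for every $n$.

**Proof:** Condition on the coins. The two partitions are then independent, with laws $\pi_1$ and $\pi_2$, and the law of $A$ is unchanged. By Proposition 4 and the Cauchy–Schwarz inequality, the probability of noncoverage is at most
$$
\sum_h\min\{\alpha^2,\pi_1(h)\pi_2(h)\}\le\alpha\sum_h\sqrt{\pi_1(h)\pi_2(h)}\le\alpha.\qquad\square
$$

## 4. Operating envelopes

### 4.1. The optimal radius

Say that diameter $L_n$ is *unavoidable* if every sequence of honest sets satisfies
$$
\liminf_{n\to\infty}\mathbb P_{P_0}\{\operatorname{diam}\mathcal C(A)\ge L_n\}\ge1-2\alpha .
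$$

**Theorem 6 (Optimal honest radius):** Assume (2.2) and $s/\log n\to\infty$. Under $\mathbb P_{P_0}$, we have $\Gamma(A)=\hat g=g$ w.h.p. Moreover:

(i) Fix $j\ge3$. There are constants $c,C>0$, which may also depend on $j$, such that

- if $d\rho^{j-1}/\log^2s\to\infty$, then $\hat H\le Cns^{-j}$ w.h.p.;
- if $d\rho^j\to0$, then diameter $\lfloor cns^{-j}\rfloor$ is unavoidable.

(ii) Suppose that $m\to\infty$, and fix $0<\delta<1$. Then

- $\hat H\le ns^{-(1-\delta)m}$ w.h.p.;
- diameter $\lfloor ns^{-(1+\delta)m}\rfloor$ is unavoidable.

The lower bound in (ii) remains true if $s/\log n\to\infty$ is replaced by $d\ge\log n$.

If $\log d/\log(1/\rho)$ has a finite non-integer limit, both conditions in (i) hold with $j=m$. The optimal radius is thus a staircase. It drops by a factor of order $s$ each time $\rho$ passes one of the values $d^{-1/3},d^{-1/4},\dots$

**Proof of exact recovery and the upper bounds:** For $k\le\log n$, choose an even $r$ with $3\log n\le kr\le5\log n$. Lemma 2, Markov's inequality and a union bound give, w.h.p.,
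$$
\|W^k\mathbf 1_b\|_\infty\le(C\sqrt{d\log n})^k\qquad\text{for all }b\text{ and all such }k .
$$
For $k>\log n$ the same bound follows from (2.5), because $\sqrt n\le2^k$.

A column $u$ of $U(A)$, with eigenvalue $\mu\ge\lambda-\|W\|$, equals $\sum_{k\ge0}(W/\mu)^ky$. Here $y=Bu/\mu$ is block-constant and $|y|_2\le2$. Therefore $\|u-y\|_\infty=O(\sqrt{\log n/s})$, and $\max_i\|U_i-\mathbf c_{g(i)}\|\to0$. Lemma 1 gives $\Gamma(A)=g$. Each half-graph is marginally a block model with probabilities $p_{ab}/2$, so the same estimate and Lemma 1(a) give $\hat g=g$.

It remains to bound $H(A,g)$. Chernoff's inequality gives $\bar T_{ab}=(1+o(1))n_bp_{ab}$ w.h.p. Hence $\bar d=(1+o(1))d$ and $\chi=O(1)$. By (2.5), $\omega=O(\sqrt d)$ and $\mu_0=(1+o(1))\lambda$.

In case (ii) choose $j=\lfloor(1-\delta/2)m\rfloor$. In both cases take $r=2\lceil j\log s\rceil$, so that $r\to\infty$ and $r=O(\log^2d)$. Lemma 2 and Markov's inequality give $|W^k\mathbf 1_b|_r=O((rd)^{k/2})$ w.h.p. for $k=1,2$. We also have
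$$
QA=QW,\qquad(QA)^2=QW^2-QW\Pi W,\qquad\|\Pi W\mathbf 1_b\|_\infty\le\nu\|W\| .
$$
Thus $\zeta_1=O(r\sqrt d)$, $\zeta_2=O(r^2d)$ and
$$
\beta_{j,r}=O\Bigl(\frac r{\sqrt s}+\frac{r^2j\,(1+o(1))^j}{d\rho^{j-1}}\Bigr).
$$
In case (i) this tends to zero by hypothesis. In case (ii), $d\rho^{m-1}>1$ gives $s=d^{1-o(1)}$ and $d\rho^{j-1}\ge d^{\delta/2}$. Both numerators are $d^{o(1)}$, so again $\beta_{j,r}\to0$. The first term in the braces of (3.1) is therefore at most $e^{-r}\le s^{-2j}$. Hence $\hat H\le n(C/s)^j$, which gives both upper bounds. $\square$

The lower bounds are proved in Section 5.

### 4.2. When every label can be certified

Call the labels *certifiable* if $\hat{\mathcal C}=\{g\}$ w.h.p. Call them *uncertifiable* if diameter one is unavoidable. In the latter case no honest set is a singleton with probability above $2\alpha+o(1)$.

**Corollary 7 (Thresholds for exact certification):** Assume (2.2).

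(a) Let $\rho\to\rho_*>0$ and $d\ge\log n$, and put $d_*=\exp\sqrt{\log n\,\log(1/\rho_*)}$. For any fixed $\delta>0$, the labels are certifiable if $d\ge d_*^{1+\delta}$ and uncertifiable if $d\le d_*^{1-\delta}$.

(b) Let $d\asymp n$ and $s/\log n\to\infty$. The labels are certifiable if $n\rho^3\to\infty$ and uncertifiable if $n\rho^3\to0$.

(c) Let $d=n^{x+o(1)}$ and $\rho=n^{-z+o(1)}$, where $0<2z<x\le1$ and $x/z\notin\mathbb Z$. The labels are certifiable if $(x-2z)\lceil x/z\rceil>1$ and uncertifiable if $(x-2z)\lceil x/z\rceil<1$.

**Proof:** The radius $\hat H$ is an integer. In (a), $m\log s\sim\log^2d/\log(1/\rho_*)$, and Theorem 6(ii) applies. In (b), use Theorem 6(i) with $j=3$, noting that $ns^{-3}\asymp(n\rho^3)^{-2}$. In (c), use $j=\lceil x/z\rceil$. $\square$

For two equal blocks with within-block probability $p$ and between-block probability $q$, we have $d=n(p+q)/2$ and $\rho=(p-q)/(p+q)$. Table 2 compares the two tasks in this model.

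**Table 2: Recovery and certification in the balanced two-block model.**

| Regime | Spectral clustering is exact when | Threshold for certifying it |
|---|---|---|
| $p/q$ fixed | $d\gg\log n$ | $\log^2d\sim\log n\,\log\frac{p+q}{p-q}$ |
| $p,q$ bounded away from $0$ and $1$ | $p-q\gg\sqrt{\log n/n}$ | $p-q\asymp n^{-1/3}$ |

## 5. Why the radius cannot be reduced

An *exposure rule* inspects entries of $A$ one at a time. It chooses the next pair, or stops, according to the values already seen. Let $P'$ be obtained from $P_0$ by replacing each inspected entry by its observed value.

**Lemma 8 (Exposure principle):** If some exposure rule gives $d_H(\Gamma(P'),\Gamma(P_0))\ge L_n$ w.h.p. under $\mathbb P_{P_0}$, then diameter $L_n$ is unavoidable.

**Proof:** Each possible transcript is an event that fixes the inspected entries and places no condition on the others. Given the transcript, $A$ therefore has law $\mathbb P_{P'}$. Applying (2.1) conditionally gives $\mathbb P_{P_0}\{\Gamma(P')\in\mathcal C\}\ge1-\alpha$. Applying it at $P_0$ gives the same bound for $\Gamma(P_0)$. Both labellings lie in $\mathcal C$ with probability at least $1-2\alpha$. $\square$

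The next lemma converts a displaced row into a changed label.

**Lemma 9 (Leaving a cluster):** Suppose that $s\to\infty$ and $\|P'-B\|=O(\sqrt d)$. Use the notation of Lemma 1 with $M=P'$, $\tilde B=B$ and $h=g$. Fix $c>0$. For large $n$:

(a) $d_H(\Gamma(P'),g)$ is the number of moved vertices.

(b) If $\theta\in\mathbb R^K$ is a unit vector with $\theta_1=o(1)$, then $\max_{a,b}\langle\theta,\mathbf c_b-\mathbf c_a\rangle\ge1-o(1)$.

(c) Let $g(i)=a$ and $x=U_i-\mathbf c_a$. If $\langle x,\mathbf c_b-\mathbf c_a\rangle\ge\max\{2/\eta,c\|x\|\}$ for some $b$, then $i$ is moved.

**Proof:** Here $\epsilon\to0$. At most $4K\epsilon^2n=o(n)$ vertices are moved, while any other numbering of the clusters mismatches at least $\eta n-o(n)$ vertices. This proves (a).

By (2.4) and the Davis–Kahan theorem, the first column of $U$ is within $o(1)$ of $\pm\phi$ in $|\cdot|_2$. The vector $z=\Pi U\theta$, whose values are $\langle\theta,\mathbf c_a\rangle$, thus satisfies $|z|_2=1-o(1)$ and $\phi^\top z/n=o(1)$. Since $\phi\ge\eta$, we get $\max z\ge-o(1)$ and $\min z\le o(1)$. Also $\max|z|\ge1-o(1)$, and (b) follows.

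For (c), Lemma 1 and $\nu^2\le1/\eta$ give
$$
\|U_i-\hat{\mathbf c}_a\|^2-\|U_i-\hat{\mathbf c}_b\|^2\ge2\langle x,\mathbf c_b-\mathbf c_a\rangle-2/\eta-o(1+\|x\|)>0.\qquad\square
$$

**Proposition 10 (Layered exposure):** Fix $j\ge3$, and suppose that $s/\log n\to\infty$ and $d\rho^j\to0$. There are a constant $c_*>0$ and an exposure rule such that, w.h.p.,
$$
d_H(\Gamma(P'),g)\ge\tfrac12\lfloor c_*ns^{-j}\rfloor .
$$

**Proposition 11 (Tree exposure):** Suppose that $d\ge\log n$ and $m\to\infty$. Put $R=m+\lceil\sqrt m\rceil$. There is an exposure rule such that, w.h.p.,
$$
d_H(\Gamma(P'),g)\ge\tfrac12\lfloor nd^{-10}(4np)^{-R-3}\rfloor .
$$

The two constructions are given in Appendices A and B. When $m\to\infty$ we have $d^{10}(4np)^{R+3}=s^{(1+o(1))m}$. Together with Lemma 8, the propositions therefore complete the proof of Theorem 6.

**Remark 12:** Proposition 10 does not rely on probabilities equal to zero or one. Fix $0<\delta<1$ and run the rule on an auxiliary graph with law $\mathbb P_{P_0}$. Let each entry of $A$ copy the auxiliary entry with probability $\delta$, and be drawn afresh otherwise. Then $A$ has law $\mathbb P_{P_0}$, and its conditional probability matrix is $P_0+\delta(P'-P_0)$. In Appendix A this only multiplies $Z_i$ by $\delta^j$. The $n^{-1/3}$ barrier thus persists when coverage is required only for matrices within $\delta$ of $P_0$ in every entry.

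## 6. Discussion

The barrier belongs to the spectral target. Another population partition can be certified under the same coverage requirement with far less signal. The following argument uses the dual certificate of Boppana (1987) and Abbe et al. (2016).

**Proposition 13 (Minimum bisection):** There is a rule that, for every $P\in\mathcal P_n$, announces a partition other than the unique minimum bisection of $P$ with probability at most $\alpha$. In the balanced two-block model with (2.2) and $s/\log n\to\infty$, it announces $g$ w.h.p.

**Proof:** For balanced $h\in\{\pm1\}^n$, define
$$
q_M(x)=\sum_{i<k}M_{ik}h_ih_k(h_ix_i-h_kx_k)^2,\qquad L(M)=\min\{q_M(x):\|x\|=1,\ Qx=x\}.
$$
For balanced $h'$ we have $h^\top Ph-h'^\top Ph'=q_P(h')=q_P(Qh')$. So $L(P)>0$ makes $h$ the unique minimum bisection. At the minimiser defining $L(P)$, the variance of $q_A(x)$ is at most $8D_0$. By Chebyshev's inequality and the proof of Lemma 3(i), the event $\{L(A)>\kappa\sqrt{8D},\ L(P)\le0\}$ has probability at most $5\kappa^{-2}\le\alpha^2$.

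Announce $h=\hat g$ when the halves agree, $\hat g$ is balanced and $L(A)>\kappa\sqrt{8D}$. The proof of Theorem 5 bounds the error probability by $\alpha$. In the block model, Bernstein's inequality and (2.5) give, w.h.p.,
$$
L(A)\ge\min_ig_i(Ag)_i-\|W\|\ge\lambda-O(\sqrt{d\log n})\gg\sqrt d.\qquad\square
$$

### 6.1. Scope and limitations

Coverage requires independent edges and a prespecified $K$. The size results concern adjacency eigenvectors and block models satisfying (2.2). Laplacian embeddings and severe degree heterogeneity are not treated.

Theorem 6 does not resolve the windows in which $d\rho^j$ lies between a constant and order $\log^2s$. There the upper and lower bounds can differ by a factor of order $s$. The constants in (3.1) are explicit, but they come from Chebyshev's inequality and are large. We make no claim that the certificate is informative on small networks.

## 7. Conclusion

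A label certificate for spectral clustering needs no declared population envelopes. One graph supports a Hamming radius of about $ns^{-m}$, and no honest procedure supports a substantially smaller one. Over a wide range of block models, spectral clustering labels every vertex correctly and no analysis of the graph can certify that it has done so. An analyst who needs an exact statement in that range must restrict the model or change the target.

## Appendix A. Details for the layered exposure

Put $t=j-2$, $n'=\lfloor\eta n/j\rfloor$ and $N=\lfloor c_*ns^{-j}\rfloor$, with $c_*$ to be chosen. We may assume $N\ge1$.

Carry out the following construction separately inside each block $a$. Choose disjoint sets $L_0,\dots,L_{t+1}$, where $L_0$ consists of $N$ *roots* and the other sets have size $n'$. Let $W_k$ be the $L_{k-1}\times L_k$ submatrix of $W$. Put $f_0=\mathbf 1\in\mathbb R^{L_0}$ and $f_k=W_k^\top f_{k-1}$. In the first stage, expose $W_1,\dots,W_t$. In the second, expose $J\times L_{t+1}$, where
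$$
J=\{w\in L_t:f_t(w)<0\}.
$$
The matrix $X=P'-P_0$ is block diagonal, and $\|X\|\le j\|W\|=O(\sqrt d)$ w.h.p.

Fix a block and write
$$
v=p_{aa}(1-p_{aa}),\qquad\sigma^2=n'v\asymp d,\qquad\tau^2=N\sigma^{2t}/n'\asymp(d\rho^j)^{-2}\to\infty .
$$
A column $\xi$ of any $W_k$ satisfies, for deterministic $x,z$,
$$
\mathbb E(x^\top\xi)^2(z^\top\xi)^2\le3v^2\|x\|^2\|z\|^2+v\sum_ix_i^2z_i^2. \tag{A.1}
$$

### A.1. The last layer

Given $f_{k-1}$, the entries of $f_k$ are independent, identically distributed and centred. Their variance is $v\|f_{k-1}\|^2$, and their fourth moment is at most $3v^2\|f_{k-1}\|^4+v\|f_{k-1}\|_4^4$. Hence $\|f_k\|^2$ has conditional mean $\sigma^2\|f_{k-1}\|^2$ and relative variance at most $3/n'+1/\sigma^2$. Induction gives
$$
\|f_k\|^2=(1+o_P(1))N\sigma^{2k},\qquad\|f_k\|_4^4=O_P(N^2\sigma^{4k}/n'+N\sigma^{2k}).
$$
Since $\tau\to\infty$, the entries of $f_t$ have conditional variance $(1+o_P(1))\tau^2$ and fourth moment at most $(3+o_P(1))\tau^4$. By Hölder's inequality, their conditional mean absolute value is at least $\tau/2$ w.h.p. Their negative parts then have mean at least $\tau/4$. Chebyshev's inequality yields
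$$
f_t^\top\mathbf 1_J\le-n'\tau/5\quad\text{w.h.p.} \tag{A.2}
$$

### A.2. The share of each root

Let $x=W_2\cdots W_t\mathbf 1_J$, with $x=\mathbf 1_J$ if $t=1$, and let $z=W_1x$. Condition on $f_1,W_2,\dots,W_t$. These determine $x$ and the number $k_w$ of roots adjacent to each $w\in L_1$. For a fixed root $i$, the variables $A_{iw}$, $w\in L_1$, are then independent Bernoulli variables with means $k_w/N$.

Thus $z_i$ has conditional mean $f_1^\top x/N=f_t^\top\mathbf 1_J/N$, and conditional variance at most $\max_wk_w\,\|x\|^2/N$. W.h.p. we have $\max_wk_w=O(Np+\log n)=o(d)$ and $\|x\|^2=O(nd^{t-1})$. The variance is then $o(nd^t/N)$, whereas $(n'\tau/N)^2\asymp nd^t/N$. By (A.2),
$$
z_i\le-\frac{n'\tau}{6N}=-\frac{\sigma^t}6\sqrt{\frac{n'}N}\quad\text{w.h.p.} \tag{A.3}
$$

### A.3. Walks from a root

Expand $(X^k\mathbf 1)_i$ over walks, for $1\le k\le j$. The first-stage pairs are deterministic, so by Lemma 2 the walks using only those pairs contribute $O_P(d^{k/2})$.

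Let $x'$ be the $i$th row of $W_1\cdots W_t$, with its entries outside $J$ set to zero. A walk of length at most $j$ that uses a second-stage pair must reach $J$ at time $t$ and $L_{t+1}$ at time $t+1$. Such walks contribute nothing for $k\le t$. They contribute
$$
x'^\top W_{t+1}\mathbf 1\quad(k=t+1),\qquad x'^\top W_{t+1}W_{t+1}^\top\mathbf 1_J\quad(k=j).
$$
Given the first stage, these variables have means $0$ and $\sigma^2z_i$. Using (A.1), their variances are at most $\sigma^2\|x'\|^2$ and $4\sigma^4\|x'\|^2$. Also $\mathbb E\|x'\|^2\le\sigma^{2t}$.

It follows that $(X^k\mathbf 1)_i=o_P(\lambda^k)$ for $1\le k<j$. By (A.3), w.h.p.,
$$
Z_i:=-\frac{(X^j\mathbf 1)_i}{\lambda^j}\ge\frac17\Bigl(\frac\sigma\lambda\Bigr)^j\sqrt{\frac{n'}N}\ge\frac{c_1}{\sqrt{c_*}},
$$
where $c_1>0$ depends only on $\eta$ and $j$. Choose $c_*$ so that $c_1/\sqrt{c_*}\ge20/\eta$.

### A.4. The population embedding

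Let $u$ be a column of $U(P')$, with eigenvalue $\mu$ and mean $y_a$ on block $a$. Put $\mu'=\mu+p_{aa}$. On block $a$ we have $\mu'u=Bu+Xu$, and $Bu$ is constant there. Averaging over the block shows that this constant is $\mu'(y_a+O(s^{-1/2}))$. Iteration gives, on block $a$,
$$
u=(y_a+o(1))\sum_{k=0}^j(X/\mu')^k\mathbf 1+(X/\mu')^{j+1}u .
$$
The last vector has squared norm $O(ns^{-j-1})=O(N/s)$. It exceeds $s^{-1/4}$ in modulus at only $o(N)$ vertices.

Combine this with Section A.3 and apply Markov's inequality to the number of exceptional roots. W.h.p., every block has at least $N/2$ roots with
$$
Z_i\ge20/\eta,\qquad U_i-\mathbf c_a=-Z_i(G\mathbf c_a+o(1)), \tag{A.4}
$$
where $G=\operatorname{diag}\{(\lambda/\lambda_l(P'))^j:l\le K\}$. Here $0\preceq G\preceq(1+o(1))I$ and $G_{KK}\to1$.

Choose $a$ to maximise $\mathbf c_a^\top G\mathbf c_a$. By Lemma 9(b), some $\mathbf c_b$ differs from $\mathbf c_a$ by at least $1/2-o(1)$ in the last coordinate. Hence
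$$
2\,\mathbf c_a^\top G(\mathbf c_a-\mathbf c_b)\ge(\mathbf c_a-\mathbf c_b)^\top G(\mathbf c_a-\mathbf c_b)\ge\tfrac14-o(1).
$$
The roots of block $a$ satisfying (A.4) thus have $\langle U_i-\mathbf c_a,\mathbf c_b-\mathbf c_a\rangle\ge Z_i/10$ and $\|U_i-\mathbf c_a\|\le2\nu Z_i$. They are moved by Lemma 9(c), and Lemma 9(a) proves Proposition 10. $\square$

## Appendix B. Details for the tree exposure

Put $\Delta=4np$, $N=\lfloor nd^{-10}\Delta^{-R-3}\rfloor$ and $Z=\rho^{-R}/s$. We may assume $N\ge1$, so that $n\ge d^{10}$. From $d\rho^m\le1<d\rho^{m-1}$, $\rho\le\rho_0$ and $m\to\infty$ we obtain
$$
R=O(\log d),\quad\rho^{-1}=d^{o(1)},\quad s=d^{1-o(1)},\quad\rho^{-R-1}\le d^2,\quad Z\ge\rho_0^{-\sqrt m}\to\infty. \tag{B.1}
$$

### B.1. The exploration

For each block $a$ and each $S\subseteq\{1,\dots,K\}$, choose a group of $N$ roots in block $a$. The groups are disjoint, and all roots are declared discovered. To *expand* a vertex, expose its pairs with all undiscovered vertices. The neighbours found become its children and are declared discovered.

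Grow the trees one after another, breadth first. In a tree of group $(a,S)$, expand every vertex of depth less than $R$. Expand a vertex of depth $R$ exactly when its block belongs to $S$. The unexpanded vertices of a tree are its *leaves*, and $|v|$ denotes depth.

Halt if more than $nd^{-10}$ vertices have been discovered. By Chernoff's inequality all degrees are at most $\Delta$ w.h.p., and then halting never occurs.

Put $T_{ab}=n_bp_{ab}$ and $d_a=\sum_bT_{ab}$. The matrix $T$ represents $B$ on block-constant vectors, which we identify with elements of $\mathbb R^K$. Let $\xi_{vb}$ be the number of children of an expanded vertex $v$ in block $b$. Given the past, it is binomial with mean $\bar\xi_{vb}=T_{g(v)b}+O(d^{-9})$. Call a tree *good* if, with $v$ ranging over its expanded vertices,
$$
\max_{v,b}|\xi_{vb}-T_{g(v)b}|\le d^{2/3},\qquad\sum_{k\le R}\sum_b\lambda^{-k-1}\Bigl|\sum_{|v|=k}(\xi_{vb}-\bar\xi_{vb})\Bigr|\le1. \tag{B.2}
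$$

The expected number of expansions in a tree is $e^{O(\log^2d)}$. Each violates the first condition with conditional probability at most $2Ke^{-cd^{1/3}}$. The inner sum in the second condition is a sum of martingale differences, with second moment at most $(np)^{k+1}$. The whole expression therefore has mean $O(s^{-1/2})$.

Each tree is thus good with probability $1-o(1)$, uniformly. W.h.p., all degrees are at most $\Delta$ and every group contains at least $N/2$ good trees. The rest of the proof is deterministic on this event.

### B.2. Reduction to a tree recursion

Let $F$ be the adjacency matrix of the exposed forest, so that $\|F\|\le2\sqrt\Delta$. Write $P'=B+F-E$. The matrix $E$ has entries in $[0,p]$ and is supported on the diagonal and the exposed pairs. Hence $\|E\|\le p+p(2n^2d^{-10})^{1/2}=O(d^{-4})$, and Lemma 9 applies.

Let $u$ be a column of $U(P')$, with eigenvalue $\mu\ge\lambda-O(\sqrt d)$, and let $y=\Pi u$. Then $\mu y=By+\Pi Fu-\Pi Eu$. The vector $Fu$ is supported on at most $nd^{-10}$ vertices, so the Cauchy–Schwarz inequality gives $\|\Pi Fu\|_\infty=O(d^{-9/2})$. Therefore
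$$
Ty=\mu y+O(d^{-4}). \tag{B.3}
$$

At an expanded vertex, every unexposed pair has its other end among the discovered vertices. At a leaf, the same holds for every exposed pair. Moreover, $p\sum_{w\text{ discovered}}|u_w|\le npd^{-5}$. On each tree, the eigenvector equation thus reads
$$
\mu u_w-(Fu)_w=\mu y_{g(w)}\mathbf 1\{w\text{ is a leaf}\}+O(d^{-4}). \tag{B.4}
$$

Define $\gamma_v=(\mu-\sum_{w\text{ child of }v}\gamma_w)^{-1}$, so that $\gamma_v=1/\mu$ at a leaf. Induction gives $1\le\mu\gamma_v\le2$, and hence $\mu\gamma_v=1+O(1/s)$. For an expanded vertex of a good tree, it follows that
$$
\mu\gamma_v=1+d_{g(v)}/\mu^2+O(d^{-1/3}/s).
$$
Eliminate the unknowns in (B.4) from the leaves upwards. The value at the root $o$ is the sum over $w$ of the right side of (B.4), multiplied by the product of the $\gamma_v$ along the path from $o$ to $w$, both ends included.

A good tree has $O(d^k)$ vertices at depth $k$, and $\mu^{-k}\le2\lambda^{-k}$ for $k\le R+2$. So $\sum_w\mu^{-|w|}=O(\rho^{-R-1})$. Expanding the products gives
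$$
u_o=\sum_{\text{leaves }w}\mu^{-|w|}y_{g(w)}\Bigl\{1+\mu^{-2}\sum_{v\prec w}d_{g(v)}\Bigr\}+o(Z), \tag{B.5}
$$
where $v\prec w$ means that $v$ is a strict ancestor of $w$. Indeed, the error is $O(d^{-2})+O(ZRd^{-1/3}/\rho)$, which is $o(Z)$ by (B.1).

### B.3. The amplified bias

Let $o$ be the root of a good tree in group $(a,S)$. The first term in the braces of (B.5) contributes the telescoping sum
$$
y_a+\sum_{v\text{ expanded}}\mu^{-|v|-1}\Bigl(\sum_b\xi_{vb}y_b-\mu y_{g(v)}\Bigr).
$$
This is $O(1)$ by (B.2) and (B.3).

For the second term, group the root-to-leaf paths by their sequences of blocks. By (B.2), the number of paths with a given admissible sequence is the corresponding product of entries of $T$, times $1+O(Rd^{-1/3})$. Replacing the numbers by these products costs $O(ZR^2d^{-1/3}/\rho)=o(Z)$. Now sum over the part of the path below $v$, using (B.3), at a further cost $o(1)$. With $\Lambda=\operatorname{diag}(d_b)$ and $\Lambda_S=\operatorname{diag}(d_b\mathbf 1\{b\in S\})$, the result is
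$$
u_o=\mu^{-2}\Bigl[\sum_{k<R}(T/\mu)^k\Lambda y+(T/\mu)^R\Lambda_Sy\Bigr]_a+o(Z).
$$

Put $\langle\phi,x\rangle_n=\sum_b(n_b/n)\phi_bx_b$. By (2.4),
$$
T^kx=d^k\{\langle\phi,x\rangle_n\,\phi+O(\rho_0^k\|x\|_\infty)\}.
$$
Since $\rho\le\rho_0$, these error terms contribute $O(R\rho_0^RZ)=o(Z)$ to $u_o$. Collecting the $K$ columns, and recalling that $Z\to\infty$, we obtain
$$
U_o-\mathbf c_a=\phi_a\Theta(S)+o(Z). \tag{B.6}
$$
The coordinate of $\Theta(S)\in\mathbb R^K$ belonging to the pair $(\mu,y)$ is
$$
\mu^{-2}\Bigl\{\sum_{k<R}(d/\mu)^k\langle\phi,\Lambda y\rangle_n+(d/\mu)^R\langle\phi,\Lambda_Sy\rangle_n\Bigr\}.
$$
The direction $\Theta(S)$ does not depend on the block of the root.

For the first column, $\mu=d+O(\sqrt d)$, so $\Theta_1(S)=O(R/d)$. For the last column, $\mu=\lambda+O(\sqrt d)$, and $|y_b|\ge1/2$ for some $b$. For that $b$,
$$
|\Theta_K(\{b\})-\Theta_K(\varnothing)|=\mu^{-2}(d/\mu)^R(n_b/n)\phi_bd_b|y_b|\ge cZ .
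$$
Hence $\|\Theta(S)\|\ge cZ/2$ for some $S$. By Lemma 9(b), there are blocks $a,b'$ with
$$
\langle\Theta(S),\mathbf c_{b'}-\mathbf c_a\rangle\ge(1-o(1))\|\Theta(S)\| .
$$
By (B.6) and Lemma 9(c), the root of every good tree in group $(a,S)$ is moved. There are at least $N/2$ such roots, and Lemma 9(a) proves Proposition 11. $\square$

## References

Abbe, E., Bandeira, A. S. and Hall, G. (2016). Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62, 471–487.

Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 48, 1452–1474.

Airoldi, E. M., Choi, D. S. and Wolfe, P. J. (2011). Confidence sets for network structure. arXiv:1105.6245.

Auerbach, E., Auerbach, J. and McKenzie, S. (2026). Post-selection inference for network structure. arXiv:2607.00312.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27, 1115–1122.

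Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 3487–3524.

Boppana, R. B. (1987). Eigenvalues and graph bisection: an average-case analysis. *28th Annual Symposium on Foundations of Computer Science*, 280–285.

Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Proceedings of Algorithmic Learning Theory*.

Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erdős–Rényi graphs I: local semicircle law. *Annals of Probability*, 41, 2279–2375.

Gokavarapu, C., Gosala, S. B., Muthu, R., Pasalapudi, V. and Kapakayala, T. (2026). Finite-sample certification and operating envelopes for spectral clustering and graph centrality. arXiv:2602.10566.

Kleijn, B. J. K. and van Waaij, J. (2021). Confidence sets in a sparse stochastic block model with two communities of unknown sizes. arXiv:2108.07078.

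Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43, 215–237.

Tang, M. and Cape, J. (2025). Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725.

Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
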